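# ROUGHENING OF THE AREA-INTERACTION PROCESS ON A FINE CUBIC LATTICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the auto-logistic version of the clustered area-interaction process on $\mathbb Z^3$, with spherical grains of radius $R$, at its self-dual parameter values. This lattice Widom-Rowlinson model has finite range and the full symmetry of the cubic lattice. Let $t$ be the activity per volume $R^3$. We prove that if $t$ exceeds an absolute constant and $R\ge t^4$, then there are exactly two extremal Gibbs states and every Gibbs state is translation invariant. Thus liquid and vapour coexist, but no boundary condition holds an interface in place. If instead $R\ge2$ is fixed with $R^2\ge\lfloor R\rfloor^2+1$, and $t$ is sufficiently large, the horizontal interface is rigid and there are infinitely many extremal states. For all large $R$ of this kind the model therefore has a roughening transition.

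*Key words and phrases*: Area-interaction process, auto-logistic process, Dobrushin state, Gibbs state, interface, Mermin-Wagner argument, penetrable sphere model, roughening transition.

## 1. Introduction

Baddeley and van Lieshout (1995) constructed a stationary Gibbs state for the area-interaction process, leaving open what other states there might be. They also showed that in a bounded window the process is a limit of auto-logistic lattice processes. In the clustered case it is the model of Widom and Rowlinson (1970), for which a liquid and a vapour state coexist at large self-dual parameter values (Ruelle (1971), Dereudre and Houdebert (2021); see Lebowitz and Gallavotti (1971) for the lattice).

However, to find all Gibbs states one must decide whether a boundary condition can fix an interface between the phases. In the planar Ising model it cannot (Aizenman (1980), Higuchi (1981)). On $\mathbb Z^3$ at low temperature it can (Dobrushin (1972)), and Bricmont *et al.* (1979) proved the same for lattice models of Widom-Rowlinson type. Since Weeks *et al.* (1973) it has been expected that in three dimensions these interface states disappear at a *roughening transition*, while the phases still coexist. Such a transition was proved for integer-valued height functions by Fröhlich and Spencer (1981); for later developments see Lammers (2022), Ott and Schweiger (2025) and Dario *et al.* (2026). A height function describes a single sheet, with no overhangs and no surrounding bulk. For Gaussian free field limits of sloped solid-on-solid surfaces and of Ising interfaces see Laslier and Lubetzky (2024, 2026), and for the absence of roughening in higher dimensions see Jiang and Lang (2026).

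In this paper we consider the process on $\mathbb Z^3$ with density

$$p(\boldsymbol x)\propto\lambda^{n(\boldsymbol x)}(1+\lambda)^{-n(U_R(\boldsymbol x))},\qquad t=R^3\log(1+\lambda),\tag{1.1}$$

where $n(\cdot)$ counts sites and $U_R(\boldsymbol x)$ is the set of sites within Euclidean distance $R$ of $\boldsymbol x$. This is the auto-logistic approximation, with volume measured by counting sites, to the area-interaction process of radius $r$ with $\beta=\log\gamma=t/r^3$. We show that for $t_0\le t\le R^{1/4}$, with $t_0$ an absolute constant, *every* Gibbs state is a mixture of the liquid and the vapour. So the conclusion of the Aizenman-Higuchi theorem holds here in three dimensions, and interfaces of all orientations and shapes are excluded. We know of no earlier result of this kind for a lattice model with cubic symmetry. For $R\ge2$ with $R^2\ge\lfloor R\rfloor^2+1$ we also show that interface states exist when $t$ is large enough.

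The proof views the pattern through a randomly deformed grid of cells. Given the grid coordinates of the points near the interfaces, the deformation is a random height function on a set of quadratic volume growth. The lattice and the bulk act on it only through sparse periodic factors, which we remove scale by scale with Metropolis moves.

Several ingredients are borrowed. Slowly varying translations come from the Mermin-Wagner argument (Fröhlich and Pfister (1981)). Splitting an interaction into a smooth and a sparse part is as in Ioffe *et al.* (2002) and Richthammer (2007). Fröhlich and Spencer (1981) eliminate a periodic potential over a sequence of scales by Fourier methods. Our grouping of defects into islands follows an idea of Gács, in the form used by Durand *et al.* (2012).

Section 2 defines the process and states the results. Section 3 sets up contours. In Section 4 we prove a general delocalisation theorem, which is applied in Section 5. Section 6 treats the rigid regime.

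## 2. Definition of process and results

### 2.1 *Preliminaries*

DEFINITION 1. Let $A\subset\mathbb Z^3$ be finite and $\boldsymbol y\subseteq A^c$. The *lattice area-interaction process* in $A$ with boundary condition $\boldsymbol y$ is $X=\boldsymbol x\cup\boldsymbol y$, where $\boldsymbol x\subseteq A$ has probability proportional to

$$\lambda^{n(\boldsymbol x)}(1+\lambda)^{-n(U_R(\boldsymbol x)\setminus U_R(\boldsymbol y))}.$$

A *Gibbs state* is the law of a random subset of $\mathbb Z^3$ having these conditional distributions for all finite $A$.

Given $X$, let $Y$ contain each site outside $U_R(X)$ independently with probability $\lambda/(1+\lambda)$. Then $(X,Y)$ has weights $\lambda^{n(X)+n(Y)}$, subject to the rule that points of opposite type are more than $R$ apart. Summing over $Y$ recovers Definition 1. This is an affine bijection between the Gibbs states of the two models, and we identify them. We call the types $+$ and $-$.

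### 2.2 *Results*

THEOREM 2.1. *There are absolute constants $t_0,n_0$ with the following property. Let $t\ge t_0$, $R\ge t^4$ and $n\ge n_0$. Let $X$ be the process in $\{|v|_\infty\le Rn\}$ with any boundary condition, and $e$ a coordinate unit vector. Then the laws of $X$ and $X+e$, restricted to $\{|v|_\infty\le R\sqrt n\}$, differ by at most $(\log n)^{-1/2}$ in total variation.*

THEOREM 2.2. *If $t\ge t_0$ and $R\ge t^4$, the Gibbs states are exactly the mixtures of two distinct translation invariant states $\mu^+$ and $\mu^-$.*

THEOREM 2.3. *Let $R\ge2$ and $R^2\ge\lfloor R\rfloor^2+1$. If $t$ is sufficiently large, depending on $R$, there is a Gibbs state which is not translation invariant, and there are infinitely many extremal Gibbs states.*

Theorems 2.1 and 2.2 are the main results. Theorem 2.3 is proved by Dobrushin's method, and shows that both regimes occur in one model.

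### 2.3 *Continuous representation*

Put $a=4/R$ and $z=t/64$, so that $e^{za^3}-1=\lambda$. Replace each occupied site $v$ by a Poisson process of rate $z$ in $av+[0,a)^3$, conditioned to be nonempty and given the type of $v$. The resulting pattern $\omega$ has the conditional distributions of two independent Poisson processes of rate $z$, subject to

$$|[x]-[y]|>4\quad\text{for all }x,y\text{ of opposite type}.\tag{2.1}$$

Here $[\,\cdot\,]$ rounds each coordinate down to a multiple of $a$. The *weight* of a set of configurations is its mass under $\sum_n(z^n/n!)\,dx_1\cdots dx_n$, taken for each type.

In Sections 3 and 5 we assume that $z$ is large and $a\le z^{-4}$, as the hypotheses of Theorem 2.1 imply. Until Section 6, $C$ denotes absolute constants which may change from line to line.

## 3. Contours

### 3.1 *Deformed cells*

A *cell* is a cube $v+[0,1)^3$, $v\in\mathbb Z^3$. Distances between cells are sup-norm distances between their indices. Two sets of cells *touch* if their distance is at most 1, and connectedness refers to this relation. We use three standard facts.

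- At most $C^n$ connected sets of $n$ cells contain a given cell.
- Such a set meets at most $C(1+n/b)$ cubes of a grid of side $b\ge1$.
- If $J$ is connected and $O$ is a component of $J^c$, then the cells of $O$ touching $J$ form a connected set (Timár (2013)). We call this set the *rim* of $O$.

A *deformation* is a function $u:\mathbb R^3\to\mathbb R$ which is multilinear on each cell and has Lipschitz constant at most $1/10$. Put $\Phi_u(x)=x+u(x)e_3$. The *reference position* of $x\in\omega$ is $\Phi_u^{-1}(x)$, and we say that $x$ lies in the cell containing its reference position. The nonempty configurations of one given type in a cell $Q$ have weight

$$m_u(Q)=e^{z|\Phi_u(Q)|}-1,\qquad 0.9\le|\Phi_u(Q)|\le1.1 .$$

By (2.1), points in touching cells have the same type, and points in cells at distance greater than 5 do not interact.

A cell is *bad* if it is within distance 5 of an empty cell. If two cells within distance 5 carry opposite types, a monotone path between them contains an empty cell, so both belong to one component of the bad cells. Hence, apart from the agreement of types in touching cells, (2.1) acts only within such components.

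### 3.2 *Summing over the bulk*

Let $\Gamma$ be a finite connected set of cells. Consider the configurations in $\Gamma$ which obey (2.1) and have the following property. When each component of $\Gamma^c$ is declared occupied by a suitable single type, the unbounded one by $+$, touching cells never have opposite types and the bad set is exactly $\Gamma$. Let $w_u(\Gamma)$ be their weight divided by $\prod_{Q\in\Gamma}m_u(Q)$. At least $|\Gamma|/11^3$ cells are empty, so

$$0\le w_u(\Gamma)\le(3q)^{|\Gamma|},\qquad q=(e^{0.9z}-1)^{-1/11^3}.\tag{3.1}$$

Let $F$ be a connected set of cells with finite complement. Write $I(F)$ for the component of $F\cup\{\text{bad cells}\}$ containing $F$.

LEMMA 3.1. *Fix a possible value $J$ of $I(F)$ and a corresponding configuration in $J$. Its completions with $I(F)=J$ have total weight*

$$Z_u(J)=\Xi_u(J)\prod_{Q\notin J}m_u(Q),\qquad \Xi_u(J)=\sum\prod_iw_u(\Gamma_i),$$

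*where the sum is over families of finite connected sets touching neither $J$ nor each other.*

PROOF. Let the $\Gamma_i$ be the components of the bad set outside $J$. The rim of any component of $J^c$ or $\Gamma_i^c$ consists of nonempty cells, and so has a single type. Exchange the types in $\Gamma_i$ if its outer rim has type $-$. This can be inverted, because the configuration in $J$ and the normalised configurations in the $\Gamma_i$ determine all rim types, from the outside inwards. Each remaining cell holds an arbitrary nonempty configuration of a determined type. By Subsection 3.1 there are no other constraints. □

In particular, given $I(F)$ and the configuration in it, each component $O$ of its complement carries one of two laws, according to the type of its rim. We call them the $+$ and $-$ *ensembles* in $O$.

We use the cluster expansion in the following form (Kotecký and Preiss (1986); Friedli and Velenik (2017), Chapter 5). For any $\varepsilon>0$, if $q$ in (3.1) is small enough, then

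$$\log\Xi_u(J)=\sum_{G\text{ not touching }J}\Psi_u(G),\qquad|\Psi_u(G)|\le\varepsilon^{|G|}.\tag{3.2}$$

Here $G$ runs over finite connected sets, and $\Psi_u(G)$ is a function of the weights $w_u(\Gamma)$, $\Gamma\subseteq G$. So it depends only on the values of $u$ at the corners of the cells of $G$. It is unchanged when $u$ is replaced by $u+a$, since (2.1) is invariant under translation by $ae_3$.

For $u=0$ we also use the standard consequence for local distributions. The $\pm$ ensembles converge to Gibbs states $\mu^\pm$, in total variation on windows of bounded size, as the distance from the window to $O^c$ tends to infinity. The convergence is uniform in $O$ and in the position of the window. By (3.1) a given cell is unlikely to be contained in or surrounded by any $\Gamma_i$, so $\mu^+\ne\mu^-$.

### 3.3 *An area bound*

LEMMA 3.2. *Let $B$ be a cube of cells, $L$ the set of cells within distance 6 of $B^c$, and $F\supseteq L$ connected. For any $u$ and any configuration outside $B$, the conditional distribution in $B$ satisfies*

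$$\mathbb E\,e^{2|I(F)\cap B|}\le e^{Cz|F\cap B|}.$$

*The set $I(F)$ is determined by $u$ and the configuration in $B$.*

PROOF. The last statement holds because the cells outside $L$ are at distance at least 7 from $B^c$. Leaving $L\cap B$ empty shows that the partition function in $B$ is at least $Z_u(L)$.

If $I(F)=J$, at least $|J\setminus F|/11^3$ cells of $J\cap B$ are empty. Apply Lemma 3.1, sum over the three possible states of each cell of $J\cap B$, and use $\Xi_u(J)\le\Xi_u(L)$. This gives

$$\mathbb P\{I(F)=J\}\le e^{1.1z|L\cap B|}\,3^{|J\cap B|}\,q^{|J\setminus F|}.$$

The set $J\cap B$ is connected and contains a fixed corner cell of $B$. Since $q$ is small, summing over $J$ proves the lemma. □

## 4. Delocalisation under a discrete symmetry

### 4.1 *Setting*

This section does not refer to the point process. Identify $\mathbb Z^3$ with $\mathbb Z^3\times\{0\}\subset\mathbb R^4$, and write $B(c,\ell)$ for closed balls in $\mathbb R^4$. For large $N$ put

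$$N_1=N^{9/10},\qquad N_2=N^{19/20},\qquad\mathcal A=\{x\in\mathbb R^4:N_1<|x|<N_2\}.$$

Let a random element $\mathcal D$ determine a finite set $V\subset\mathbb R^3\times[0,\infty)$, and let $\varphi\in\mathbb R^V$ be random. Some coordinates of $\varphi$, at points outside $B(0,N_2)$, may be fixed at zero. Given $\mathcal D$, the others have a density proportional to

$$h(\varphi)\prod_dg_d(\varphi),\qquad h=\prod_\alpha h_\alpha ,\tag{4.1}$$

with finitely many nonnegative factors determined by $\mathcal D$. A *gradient function on $S$* is a function of the differences $\varphi_x-\varphi_y$, $x,y\in S\cap V$. The factors are of two kinds.

*Smooth factors.* Each $h_\alpha$ is a continuous gradient function on a set $S_\alpha\subseteq V$, and $\operatorname{diam}S_\alpha\le11(1+x_4)$ for all $x\in S_\alpha$. There is a gradient function $\kappa_\alpha\ge0$ on $S_\alpha$ such that

$$\log h_\alpha(\varphi+\tau)\ge\log h_\alpha(\varphi)+\tau\cdot\nabla\log h_\alpha(\varphi)-\kappa_\alpha(\varphi)(\operatorname{osc}_{S_\alpha}\tau)^2\tag{4.2}$$

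whenever $h(\varphi)>0$ and $\kappa_\alpha(\varphi)(\operatorname{osc}_{S_\alpha}\tau)^2\le1$. The derivative is assumed to exist there, and osc means maximum minus minimum.

*Defects.* Each $g_d$ depends only on $\varphi$ in a set $S_d\subseteq V\cap\mathbb Z^3$, and $g_d(\varphi+a)=g_d(\varphi)$. Any two points of $S_d$ are joined in $S_d$ by steps of length at most 11.

For $c\in\mathbb Z^3$ and $\rho\ge11$, any $S_\alpha$ meeting $B(c,\rho)$ lies in $B(c,13\rho)$. Call a ball $B(c,\ell)$ *stiff* if

$$\sum_{S_\alpha\subseteq B(c,\ell)}\kappa_\alpha(\varphi)(\operatorname{diam}S_\alpha)^2>K\ell^2.\tag{4.3}$$

THEOREM 4.1. *There are absolute constants $L_0,N_0,c_1>0$ such that the following holds. Suppose that $N\ge N_0$, $a^2K\le c_1$, and*

(A) *any $n$ points at mutual distances at least $20L_0$ all lie in $\bigcup_dS_d$ with probability at most $L_0^{-20n}$;*

(B) *if $x_i\in\mathbb Z^3\cap\mathcal A$, $L_0\le\ell_i\le N_2$, and the balls $B(x_i,10\ell_i)$ are disjoint, then all the $B(x_i,\ell_i)$ are stiff with probability at most $\prod_i\ell_i^{-1000}$.*

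*Let $\varphi^\circ$ be the restriction of $\varphi$ to $B(0,N_1)$. Then the laws of $(\mathcal D,\varphi^\circ)$ and $(\mathcal D,\varphi^\circ+a)$ differ by at most $(\log N)^{-1/2}$ in total variation.*

The proof occupies the rest of this section. Throughout, $L_0$ is large and $c_1$ small. Write $\mathcal E(\tau)=\sum_\alpha\kappa_\alpha(\varphi)(\operatorname{osc}_{S_\alpha}\tau)^2$.

LEMMA 4.1. *Let $\tau$ be a fixed vector, and let $\varphi$ have density proportional to $hg$, where $g(\cdot+a\tau)=g$. If $0<E\le(2a)^{-2}$, then*

$$\mathbb E\left[\mathbf 1\{\mathcal E(\tau)\le E\}\Big(1-\inf_{|s|\le a}\frac{h(\varphi+s\tau)}{h(\varphi)}\Big)\right]\le6a\sqrt E .$$

PROOF. Put $\sigma=\tau\cdot\nabla\log h$ and $\mathcal R=\{\mathcal E(\tau)\le E\}$. On $\mathcal R$, (4.2) gives

$$h(\varphi+s\tau)\ge h(\varphi)e^{s\sigma-Es^2},\qquad|s|\le E^{-1/2}.$$

Choose a multiple $s$ of $a$ between $E^{-1/2}/2$ and $E^{-1/2}$. Periodicity of $g$ gives $\mathbb E[h(\varphi\pm s\tau)/h(\varphi)]\le1$. Hence $\mathbb E[\mathbf 1_{\mathcal R}\cosh(s\sigma)]\le e$, and so $\mathbb E[\mathbf 1_{\mathcal R}|\sigma|]\le2e\sqrt E$. On $\mathcal R$ the integrand in the lemma is at most $a|\sigma|+Ea^2$. □

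### 4.2 *Removing defects*

We modify $\varphi$ in stages $k=0,1,\ldots$, removing some defects at each stage. Put

$$L_{k+1}=L_k^{3/2},\qquad\rho_k=L_k^{5/4}.$$

Let $A_k$ be the union of the sets $S_d$ of the defects remaining at the start of stage $k$. An *island* is a nonempty subset of $A_k$ of diameter at most $40L_k$, at distance greater than $L_{k+1}$ from the rest of $A_k$. Distinct islands are more than $L_{k+1}$ apart, and each is a union of sets $S_d$. The *centre* $c$ of an island is its lexicographically first point. We treat, in a fixed order, those islands for which $B(c,\rho_k)\subset\mathcal A$.

Define a map $\theta_k$ of $\mathbb R^4$ which acts radially about each treated centre $c$. It collapses $B(c,2\rho_k)$ to $c$, is the identity from radius $L_{k+1}/2$ onwards, and changes the radius linearly in between. It moves points by at most $2\rho_k$ and has Lipschitz constant at most $(1-4L_k^{-1/4})^{-1}$. Therefore

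$$\Theta_k=\theta_{k-1}\circ\cdots\circ\theta_0\qquad(\Theta_0=\mathrm{id})$$

is 2-Lipschitz and moves points by at most $L_k$. If $c$ was treated at a stage $j<k$, then $\Theta_j$ maps $B(c,\rho_j)$ into $B(c,2\rho_j)$. So $\Theta_k$ is constant on $B(c,\rho_j)$.

To treat an island we make *attempts* with radii $\ell=10^4L_k,10^6L_k,\ldots$ not exceeding $\rho_k$, stopping at the first success. At least $(\log L_k)/20$ radii are available. Let $\psi$ equal 1 on $[0,1/50]$, vanish on $[1/25,\infty)$ and be linear in between. The attempt with ball $B(c,\ell)$ uses

$$\tau(x)=\psi(|\Theta_k(x)-c|/\ell).$$

This function is $(100/\ell)$-Lipschitz, equals 1 on $B(c,\ell/100)$, and vanishes outside $B(c,\ell/20)$. Hence it has three properties.

(a) It equals 1 on the island, and 0 on all other remaining defects and outside $\mathcal A$.

(b) Every $S_\alpha$ on which it is not constant lies in $B(c,\ell)$.

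(c) It is constant on the ball of every earlier attempt.

For (c), earlier stages are covered by $\Theta_k$. Within the present stage, $\tau=1$ on the earlier balls of the same island and $\tau=0$ on those of other islands.

The attempt is as follows. Put $h_*(\varphi)=\inf_{0\le s\le a}h(\varphi-s\tau)$. Draw $s$ uniformly from $[0,a]$. With probability $h_*(\varphi+s\tau)/h(\varphi)$, replace $\varphi$ by $\varphi+s\tau$ and remove the defects of the island; this is a *success*. Otherwise leave $\varphi$ unchanged. Such a failure is *ordinary* if $\mathcal E(\tau)\le10^4K$, and *exceptional* if not.

The *history* consists of $\mathcal D$ and the sequence of these three-valued outcomes. It determines all the islands and functions $\tau$. It does not record $s$.

LEMMA 4.2. *Given the history, the current $\varphi$ has density proportional to the product of $h$, the remaining defects, and one gradient function on the ball of each past attempt. The next attempt is an ordinary failure with conditional probability at most $600a\sqrt K$. If it is an exceptional failure, its ball is stiff for the original $\varphi$.*

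PROOF. We use induction. Write the density as $hgf$, where $g$ is the product of the defects of the island. By (a) and (c), $f$ is invariant under all shifts $s\tau$, while $g(\varphi+s\tau)=g(\varphi+s)$ has period $a$ in $s$. On success, the new field has unnormalised density

$$h_*(\varphi)f(\varphi)\,\frac1a\int_0^ag(\varphi-s)\,ds .$$

By periodicity the integral is a gradient function on the island. Factors $h_\alpha$ with $\tau$ constant on $S_\alpha$ cancel from $h_*/h$. By (b), this ratio is thus a gradient function on $B(c,\ell)$, with the convention $0/0=0$.

On failure, the density is multiplied by the rejection probability and by the indicator of the kind of failure. These too are gradient functions on $B(c,\ell)$. This proves the first statement, and the second is Lemma 4.1 with $E=10^4K$.

Finally, suppose that $\tau$ is not constant on $S_\alpha$. By (c), $S_\alpha$ is contained in no earlier ball, so by (b) every earlier shift was constant on it. Thus $\kappa_\alpha$ still has its original value, and the Lipschitz bound on $\tau$ gives the last statement. □

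Choose $c_1$ so that $600a\sqrt K\le e^{-20000}$. By successive conditioning, $m$ given points are centres of islands treated at stage $k$, with all attempts ending in ordinary failure, with probability at most $L_k^{-1000m}$.

LEMMA 4.3. *If $x_1,\ldots,x_n$ are at mutual distances at least $20L_k$ and each $B(x_i,10L_k)\subset\mathcal A$, then*

$$\mathbb P\{x_1,\ldots,x_n\in A_k\}\le L_k^{-20n}.$$

PROOF. The case $k=0$ is (A). Assume the claim for $k$, and let the $x_i$ satisfy the conditions for $k+1$. If $x_i\in A_{k+1}\subseteq A_k$, one of the following occurs.

(i) Some $y_i\in A_k$ has $20L_k\le|y_i-x_i|\le2L_{k+1}$.

(ii) All attempts at a treated centre within $20L_k$ of $x_i$ end in ordinary failure.

(iii) A ball centred within $20L_k$ of $x_i$, with one of the radii of stage $k$, is stiff.

Indeed, if (i) fails, the points of $A_k$ within $20L_k$ of $x_i$ form an island, which is treated without success.

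Fix $m$ indices. By the induction hypothesis for the $2m$ points $x_i,y_i$, they all fall under (i) with probability at most $(CL_{k+1}^3L_k^{-40})^m\le L_k^{-35m}$. For (ii) and (iii) the corresponding probabilities are at most $L_k^{-990m}$, by the preceding bound and by (B).

Either $0.9n$ indices fall under (i), or $0.05n$ fall under one of the other cases. So the required probability is at most

$$2^n\big(L_k^{-31.5n}+2L_k^{-49n}\big)\le L_k^{-30n}=L_{k+1}^{-20n}.\qquad\square$$

### 4.3 *The final shift*

PROOF OF THEOREM 4.1. Stop at the start of a stage $k$ with $N^{1/2}\le L_k\le N^{3/4}$. By (a), $\varphi^\circ$ has not been altered. Put $\tau(x)=\psi_N(|\Theta_k(x)|)$, where $\psi_N$ equals 1 up to $100N_1$, vanishes beyond $N_2/1000$, and is linear in the logarithm of its argument in between. Then $\tau=1$ on $B(0,99N_1)$, $\tau=0$ outside $B(0,N_2/500)$, and $\tau$ is constant on the ball of every attempt.

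By Lemma 4.3, except with probability $1/N$, no point of $A_k$ has $2N_1\le|x|\le N_2/2$. For such a history $\tau$ is identically 0 or identically 1 on each remaining defect. The conditional density is then $hg$ with $g(\cdot+a\tau)=g$.

Suppose $\tau$ is not constant on $S_\alpha$, and let $r$ be the distance from $S_\alpha$ to the origin. Then $7N_1\le r\le N_2/500$ and

$$\operatorname{osc}_{S_\alpha}\tau\le\frac{C\operatorname{diam}S_\alpha}{r\log N}.$$

As in Lemma 4.2, $\kappa_\alpha$ has its original value. Fix $c\in\mathbb Z^3\cap\mathcal A$ with $|c|\le2N_1$. Then $S_\alpha\subseteq B(c,\ell)$, where $\ell$ is the power of two in $[14r,28r)$. By (B), except with probability $1/N$, none of these $O(\log N)$ balls is stiff. In that case $\mathcal E(\tau)\le CK/\log N$.

The conditional total variation distance between $\varphi$ and $\varphi+a\tau$ is the conditional mean of $(1-h(\varphi-a\tau)/h(\varphi))_+$. Apply Lemma 4.1 and average over histories. The distance in the theorem is at most

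$$2/N+Ca\sqrt{K/\log N}\le(\log N)^{-1/2}.\qquad\square$$

## 5. The rough phase

### 5.1 *A random grid*

Put $H(T)=(1-T)_+^3/T$ for $T>0$, $H(T)=\infty$ for $T\le0$, and $\chi=e^{-H}$. For $T>0$ we have $H''(T)\le C\min(T,1)^{-3}$ and $\min(T,1)^{-1}\le C(1+H(T))$. Hence, for a large $C$,

$$H(T+s)\le H(T)+sH'(T)+C(1+H(T))^3s^2\tag{5.1}$$

whenever the last term is at most 1. That condition also forces $T+s>0$.

Let $N$ be a large power of two. For $1\le2^j\le N$, the *vertices of level $j$* are the points $(v,2^j-1)\in\mathbb R^4$ with $v\in2^j\mathbb Z^3$. We define values $\varphi_{v,j}$ from the top level downwards, writing $u_j$ for the multilinear interpolation of the values at level $j$. If $2^j=N$ or $|v|_\infty\ge N$, put $\varphi_{v,j}=0$. Otherwise put

$$\varphi_{v,j}=u_{j+1}(v)+2^{3j/5}\xi_{v,j}/200,$$

where the $\xi_{v,j}$ are independent with density proportional to $\chi(1-\xi)\chi(1+\xi)$. The *parents* of a vertex are the vertices of level $j+1$ that enter $u_{j+1}(v)$. An ancestor at level $j$ of a vertex $v$ of level 0 has spatial position within sup-distance $2^j$ of $v$.

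Since $|\xi_{v,j}|<1$, summing over levels shows that $u=u_0$ is a deformation with $|u|\le N^{3/5}/100$. It vanishes outside $(-N,N)^3$.

### 5.2 *The conditional density*

Let $\Lambda$ be the set of cells in $[-N-20,N+20)^3$. Fix any configuration outside $\Lambda$. Let $\omega$ have the corresponding conditional distribution in $\Lambda$, independently of $u$.

Let $W$ be the set of cells meeting $[-2N^{3/5},2N^{3/5}]^3$. Let $F$ consist of $\Lambda^c$, $W$ and a straight line of cells joining them, and put $I=I(F)$.

The number $Z_u(\Lambda^c)$ is the weight of the configurations in $\Lambda$ that obey (2.1) and in which every cell within distance 6 of $\Lambda^c$ is occupied by type $+$. These cells are not deformed, so *$Z_u(\Lambda^c)$ does not depend on $u$*. Neither does the partition function of $\omega$. Now apply Lemma 3.1, divide $Z_u(I)$ by $Z_u(\Lambda^c)$, and use (3.2). Given $u$, the density of $I$ and of the reference positions $x_i$ in $I\cap\Lambda$ is, up to a factor independent of $u$,

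$$\prod_i(1+\partial_3u(x_i))\prod_{Q\in I\cap\Lambda}m_u(Q)^{-1}\prod_{\text{pairs}}\mathbf 1\{(2.1)\text{ holds}\}\prod_Ge^{-\Psi_u(G)}.\tag{5.2}$$

Here $G$ runs over the connected sets touching $I$ but not $\Lambda^c$. The pairs are those of opposite type, in cells of $I\cap\Lambda$ within distance 5, whose rounded horizontal distance $r$ is at most 4. Note that $r$ does not depend on $u$.

We split the last two products. Let $\eta=c_2z^{-2}$, with $c_2$ a small constant to be fixed; then $a\le\eta$ for large $z$. For a pair with true positions $x,y$ put

$$T=\big(|x_3-y_3|-\sqrt{16-r^2}-a\big)/\eta .$$

If $T>0$ then (2.1) holds, and if (2.1) holds then $T>-2$. Give each pair an independent standard exponential variable $\zeta$, and *mark* the pair if $\zeta<H(T)$. In the joint density an unmarked pair contributes $\chi(T)$, and a marked pair contributes $\mathbf 1\{(2.1)\}-\chi(T)$.

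Next write $e^{-\Psi_u(G)}=e^{-\varepsilon^{|G|}}(1+g_G)$, so that $g_G\ge0$. Mark each $G$ independently with probability $g_G/(1+g_G)\le2\varepsilon^{|G|}$. Up to factors independent of $u$, a marked set contributes $g_G$ and an unmarked set contributes 1. Set $g_G=0$ for corner values that do not come from any deformation. This preserves its periodicity.

Let $\mathcal D$ record $I$, the reference positions and types of the points in $I$, and the marks. Let $I^*$ be the union of $I\cap\Lambda$ and the marked sets. Let $V$ consist of the corners of the cells of $I^*$ and all their ancestors. The other values $\varphi_{v,j}$ integrate out, from level 0 upwards.

Given $\mathcal D$, the density of $\varphi$ on $V$ now has the form (4.1). The defects are the marked pairs and marked sets, with $S_d$ the set of corners of the cells concerned. There are three kinds of smooth factor.

1. The factors in the first two products of (5.2), extended continuously to all $\varphi$. Their arguments $1+\partial_3u(x_i)$ and $|\Phi_u(Q)|$ are affine gradient functions, with values in $[0.9,1.1]$ when $h>0$. Since $-\log(e^{zs}-1)$ is convex in $s$, (4.2) holds with $\kappa=C$.
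2. The factors $\chi(T)$ of unmarked pairs. By (5.1) we may take $\kappa=C\eta^{-2}(1+H(T))^3$, which is at most $C\eta^{-2}(1+\zeta)^3$.
3. The densities of the $\xi_{v,j}$, each a gradient function on a vertex and its parents. By (5.1) we may take $\kappa=C2^{-6j/5}(1+H(1-|\xi_{v,j}|))^3$.

The sets $S_\alpha$ have diameter at most 11 in the first two cases, and at most $4\cdot2^j$ in the third.

### 5.3 *The hypotheses of Theorem 4.1*

We need a bound for greedy lattice animals, in the spirit of Cox *et al.* (1993).

LEMMA 5.1. *Let $Y_v\ge0$, $v\in\mathbb Z^3$, satisfy $\mathbb EY_v^p\le M_p<\infty$ for all $p$. Suppose that variables at mutual distances greater than 10 are independent. There is $M$, depending only on $(M_p)$, such that for each $n\ge2$, with probability at least $1-n^{-5000}$, every connected set of at most $n$ sites containing the origin has $\sum Y_v\le Mn$.*

PROOF. Constants here depend on $(M_p)$. For $2^m\le\sqrt n$ use a grid of side $b=4^m$. The set meets a connected family of at most $n_m=C(1+n/b)$ cubes, and there are at most $C^{n_m}$ such families.

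We have $\mathbb P\{Y_v>2^m\}\le M_6b^{-3}$. Let $S$ count the sites with $Y_v>2^m$ in a fixed family. Hölder's inequality over the $11^3$ residue classes gives $\mathbb Ee^S\le e^{Cn_m}$. So, except with probability $e^{-\sqrt n}$, every family has $S\le Cn_m+\sqrt n$.

Also $Y_v\le\sqrt n$ for all $|v|_\infty\le n$, except with probability smaller than any power of $1/n$. On these events

$$\sum Y_v\le n+\sum_{1\le2^m\le\sqrt n}2^{m+1}(Cn_m+\sqrt n)\le Cn .$$

This proves the claim for large $n$. For bounded $n$, enlarge $M$ and use Markov's inequality. □

LEMMA 5.2. *For suitable absolute $\varepsilon$ and $c_2$, and all large $z$ and $N$, conditions* (A) *and* (B) *hold with $K=Cz^7$.*

PROOF. Given $u$, the reference positions of each type have Papangelou conditional intensity at most $1.1z$. So they can be coupled as subsets of two independent Poisson processes of rate $1.1z$ (Georgii and Küneth (1997)). We attach the variables $\zeta$ to the pairs of these dominating processes.

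For a finite set $J$ of cells determined by $(u,\omega)$, let $S(J)$ be the total size of the marked sets touching $J$. For small $\varepsilon$,

$$\mathbb E\big[\varepsilon^{-S(J)/2}\mid u,\omega\big]\le\exp\Big(\sum_{G\text{ touching }J}2\varepsilon^{|G|/2}\Big)\le e^{|J|}.\tag{5.3}$$

*Condition* (A). By (5.3), $m$ separated points all lie in defects arising from marked sets with probability at most $(e\sqrt\varepsilon)^m$. A marked pair has $|T|<2$. Given $u$, the dominating processes have such a pair near a given point with probability at most $Cz^2\eta=Cc_2$, independently for separated points. Among $n$ points lying in defects, at least half lie in defects of the same kind. So (A) holds if $\varepsilon$ and $c_2$ are small in terms of $L_0$.

*Condition* (B). For a ball $B(c,\ell)$ as in (B), let $B$ be the cube of cells within distance $3\ell$ of the cell at $c$. It lies in $\Lambda$, and cubes belonging to different balls are more than 10 apart. Let $F_B$ be the union of $F$ and the cells within distance 6 of $B^c$. The window $W$ has $O(N_1^2)$ cells, and it meets $B$ only if $\ell\ge N_1/10$. Thus $|F_B\cap B|\le C\ell^2$.

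Put $J=I(F_B)\cap B$. Form $\hat J$ by adding to $J$ the parts in $B$ of all marked sets touching $J$. Since $J$ includes the boundary layer of $B$, the set $\hat J$ is connected, contains $I^*\cap B$, and contains a fixed corner cell of $B$.

For several balls, use (5.3) and then Lemma 3.2 in one cube after another:

$$\mathbb E\exp\sum_i|\hat J_i|\le\mathbb E\exp\sum_i2|J_i|\le\exp\sum_iCz\ell_i^2 .$$

Let $n=\lceil C'z\ell^2\rceil$, with $C'$ a large constant. The *first exceptional event* of a ball is $\{|\hat J|>n\}$. It occurs for all the balls with probability at most $\prod_ie^{-\ell_i^2}$.

For $Q\in B$ put

$$Y_Q=z^{-2}\Big(1+n_Q+\sum(1+\zeta)^3\Big).$$

Here $n_Q$ counts the dominating points in $Q$, and the sum is over dominating pairs with the $+$ point in $Q$ and the $-$ point in a cell within distance 5. Put $Y_Q=0$ outside $B$. The moments of $Y_Q$ are bounded uniformly in $z$. The *second exceptional event* is that the bound of Lemma 5.1 fails for this field, with size $n$ and origin at the fixed corner cell. Outside the first two events, smooth factors of kinds 1 and 2 contribute at most $C\eta^{-2}z^2n\le Cz^7\ell^2$ to (4.3).

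Factors of kind 3 in the ball have $2^j\le\ell+1$. Their vertices lie among the points of $2^j\mathbb Z^3$ within sup-distance $2^j$ of a corner of a cell of $\hat J$. If $|\hat J|\le n$, these points form a connected set in that lattice, containing a fixed point, of size at most $n_j=\lceil Cn2^{-j}\rceil$. Note that $n_j\ge\ell$.

Apply Lemma 5.1 to the variables $(1+H(1-|\xi_{v,j}|))^3$, set to zero outside the ball. They are independent and have all moments. The *third exceptional event* is that the bound fails at some level. Outside the first and third events, kind 3 contributes at most

$$C\sum_j2^{-6j/5}\,2^{2j}\,n2^{-j}\le Cz\ell^2 .$$

So with $K=Cz^7$, a stiff ball suffers one of the three exceptional events. Events of the second sort are independent for different balls, and so are those of the third. Hence, for each sort, any subfamily of the balls all suffer it with probability at most $\prod\ell_i^{-4000}$. Sum over the assignments of sorts to the balls and apply Hölder's inequality. This gives the bound $\prod_i3\ell_i^{-4000/3}\le\prod_i\ell_i^{-1000}$. □

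### 5.4 *Proof of the main results*

PROOF OF THEOREM 2.1. By symmetry take $e=e_3$. Let $N$ be the power of two in $[n,2n)$. In the representation of Subsection 2.3, $\Lambda$ lies inside the given cube, and we may condition on the configuration outside $\Lambda$. Since $a^2K\le C/z\le c_1$ for large $t_0$, Theorem 4.1 applies.

Let $\Delta=[-N^{3/5},N^{3/5}]^3$. Both $\Delta$ and $\Delta-ae_3$ lie in $\Phi_u(W)$. Thus $\omega\cap\Delta$ is a function of $(\mathcal D,\varphi^\circ)$: move each reference position in $W$ vertically by the interpolated value of $\varphi^\circ$, and keep the points landing in $\Delta$. The same function of $(\mathcal D,\varphi^\circ+a)$ is $(\omega+ae_3)\cap\Delta$. The two laws therefore differ by at most $(\log N)^{-1/2}$. For large $n$, $\Delta$ contains the cubes $av+[0,a)^3$ with $|v|_\infty\le R\sqrt n$. □

PROOF OF THEOREM 2.2. Letting $n\to\infty$ in Theorem 2.1 shows that every Gibbs state is translation invariant. This includes $\mu^+$ and $\mu^-$. The rest follows Gallavotti and Miracle-Solé (1972).

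Let $\mu$ be a Gibbs state and $f$ a local function of the lattice configuration. Apply Lemma 3.2 with $u=0$, $F=L$, and $B$ of side $\ell$. It gives $\mathbb E|I(L)\cap B|\le Cz\ell^2$. So the expected fraction of lattice sites in $B$ within any fixed distance of $I(L)$ tends to zero as $\ell\to\infty$.

Condition on $I(L)$ and the configuration in it, and average $f$ over its lattice translates in $B$. By the uniform convergence of the ensembles,

$$\mu(f)=p_\ell\,\mu^+(f)+(1-p_\ell)\,\mu^-(f)+o(1).$$

Here $p_\ell$ is the expected fraction of sites in components with rim $+$, which does not depend on $f$. Pass to a subsequence along which $p_\ell$ converges. □

## 6. The rigid phase

PROOF OF THEOREM 2.3. Constants now depend on $R$. Put $k=\lfloor R\rfloor$. The construction of Subsections 3.1 and 3.2 applies with lattice sites as cells, $k$ in place of 5 and $\lambda$ in place of $m_u(Q)$. In (3.2) we may take $\varepsilon\to0$ as $\lambda\to\infty$.

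Call a column *flat at level $h$* if it has type $-$ up to height $h$, then $k$ empty sites, then type $+$. Take all columns flat at level 0 as the boundary condition outside a box. The bad set has one infinite component. Erasing the finite components, as in Lemma 3.1, leaves a configuration $\sigma$ with connected bad set, which we call the *interface*.

Column $x$ of $\sigma$ has $k+\nu_x$ empty sites, where $\nu_x\ge0$, with equality exactly when the column is flat. Because $k^2+1\le R^2$, nearest neighbour flat columns have the same level. The probability of $\sigma$ is proportional to

$$\lambda^{-\sum_x\nu_x}\exp\Big(-\sum_P\Psi_P(\sigma)\Big).$$

Here $P$ runs over connected subsets of $\mathbb Z^2$ within distance $k$ of the base of the box. The term $\Psi_P$ is the sum of $\Psi(G)$ over sets $G$ with projection $P$ that touch the bad set of $\sigma$. Only contours whose empty sites lie in the box are used in defining $\Psi$.

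Let the height of the box tend to infinity in both directions. The law of $\sigma$ converges, since for a fixed base the interfaces with $\sum\nu_x=\nu$ have total weight $O((C/\lambda)^\nu)$. In the limit, $\Psi_P$ depends only on the columns within distance $k+1$ of $P$, and is invariant under their common vertical translation. With the sum taken over those columns,

$$|\Psi_P|\le b_P:=\delta^{|P|}\Big(1+\sum\nu_x\Big),$$

where $\delta\to0$ as $\lambda\to\infty$. Write $e^{-\Psi_P}=e^{-b_P}(1+g_P)$, so that $0\le g_P\le e^{2b_P}-1$, and expand the product. We obtain a joint law for $\sigma$ and a family $\mathcal P$ of sets, with weights

$$\prod_x\lambda_x^{-\nu_x}\prod_{P\in\mathcal P}g_P,\qquad\lambda_x\ge\lambda.\tag{6.1}$$

A *wall* is a component of the $(k+2)$-neighbourhood of the union of the non-flat columns and the sets in $\mathcal P$. Let $W$ be a wall. For each component of $W^c$, the columns within distance $k+2$ of its rim are flat at a common level.

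Split $(\sigma,\mathcal P)$ into two pairs of the same kind. The first keeps only what lies over $W$, continued flatly and translated so that the outer level is 0. The second flattens $W$ to its outer level, translates each hole of $W$ vertically to match, and keeps the remaining sets of $\mathcal P$. The flat collars ensure that both configurations are allowed and have connected bad sets. The boundary condition is preserved, because the columns outside the box form a connected flat set.

For given $W$ this splitting is injective, and (6.1) factorises. So the probability that $W$ is a wall is at most the total weight of the possible first parts.

There are at most $C^{\nu+|W|}$ such interfaces with $\sum\nu_x=\nu$. Indeed, their bad sites over $W$ and the rims form a connected set of size at most $C(\nu+|W|)$ containing a fixed site. Also $|W|\le C(\nu+\sum_{\mathcal P}|P|)$. With $\theta=\max(\lambda^{-1/2},\delta^{1/2})$,

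$$\sum_{\mathcal P}\prod_{P\in\mathcal P}\theta^{-|P|}g_P\le\exp\Big(2\sum_{P\subseteq W}\theta^{-|P|}b_P\Big)\le e^{\nu+|W|}.$$

Therefore

$$\mathbb P\{W\text{ is a wall}\}\le\theta^{|W|/C}\sum_{\nu\ge0}C^{\nu+|W|}\theta^\nu\le2(C\theta^{1/C})^{|W|}.$$

For large $\lambda$, a given column is thus contained in or surrounded by a wall with probability at most $1/20$. Otherwise it is flat at level 0. Given $\sigma$, a given site is contained in or surrounded by a finite contour with probability at most $1/20$.

These bounds are uniform in the base. A limit point is therefore a Gibbs state in which each site above height $k$ has type $+$, and each site at height at most 0 has type $-$, with probability at least $9/10$. No nonzero vertical translation preserves this state. If there were only finitely many extremal states, the unit vertical translation would permute them, and some power of it would preserve every Gibbs state. □

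## 7. Final remarks

Dimension three enters through Lemma 3.2. Whatever the boundary condition, the interfaces occupy $O(z\ell^2)$ cells of a cube of side $\ell$, so a shift spread over that cube has a cost bounded in $\ell$.

The condition $R\ge t^4$ is not expected to be sharp. The cost of a flat interface per column is of order $t/R^2$, which suggests heuristically that roughening occurs at $t$ of order $R^2$. We have not shown that a single threshold separates the two regimes, nor that the rough regime extends down to the onset of coexistence. The argument needs a lattice spacing much smaller than the range of interaction, and it does not cover the nearest neighbour Ising model.

## References

Aizenman, M. (1980). Translation invariance and instability of phase coexistence in the two dimensional Ising system, *Comm. Math. Phys.*, **73**, 83–94.

Baddeley, A. J. and van Lieshout, M. N. M. (1995). Area-interaction point processes, *Ann. Inst. Statist. Math.*, **47**, 601–619.

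Bricmont, J., Lebowitz, J. L., Pfister, C. E. and Olivieri, E. (1979). Non-translation invariant Gibbs states with coexisting phases I, *Comm. Math. Phys.*, **66**, 1–20.

Cox, J. T., Gandolfi, A., Griffin, P. S. and Kesten, H. (1993). Greedy lattice animals I: upper bounds, *Ann. Appl. Probab.*, **3**, 1151–1169.

Dario, P., van Engelenburg, D. and Garban, C. (2026). The impact of disorder and non-convex interactions on delocalisation of height functions, arXiv:2604.24743.

Dereudre, D. and Houdebert, P. (2021). Sharp phase transition for the continuum Widom-Rowlinson model, *Ann. Inst. H. Poincaré Probab. Statist.*, **57**, 387–407.

Dobrushin, R. L. (1972). Gibbs state describing coexistence of phases for a three-dimensional Ising model, *Theory Probab. Appl.*, **17**, 582–600.

Durand, B., Romashchenko, A. and Shen, A. (2012). Fixed-point tile sets and their applications, *J. Comput. System Sci.*, **78**, 731–764.

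Friedli, S. and Velenik, Y. (2017). *Statistical Mechanics of Lattice Systems*, Cambridge University Press.

Fröhlich, J. and Pfister, C. E. (1981). On the absence of spontaneous symmetry breaking and of crystalline ordering in two-dimensional systems, *Comm. Math. Phys.*, **81**, 277–298.

Fröhlich, J. and Spencer, T. (1981). The Kosterlitz-Thouless transition in two-dimensional abelian spin systems and the Coulomb gas, *Comm. Math. Phys.*, **81**, 527–602.

Gallavotti, G. and Miracle-Solé, S. (1972). Equilibrium states of the Ising model in the two-phase region, *Phys. Rev. B*, **5**, 2555–2559.

Georgii, H.-O. and Küneth, T. (1997). Stochastic comparison of point random fields, *J. Appl. Probab.*, **34**, 868–881.

Higuchi, Y. (1981). On the absence of non-translation invariant Gibbs states for the two-dimensional Ising model, *Random Fields* (Esztergom, 1979), 517–534, North-Holland, Amsterdam.

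Ioffe, D., Shlosman, S. and Velenik, Y. (2002). 2D models of statistical physics with continuous symmetry: the case of singular interactions, *Comm. Math. Phys.*, **226**, 433–454.

Jiang, J. and Lang, S. (2026). No roughening transition for the Ising model on $\mathbb Z^d$ with $d\ge4$, arXiv:2611.27805.

Kotecký, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models, *Comm. Math. Phys.*, **103**, 491–498.

Lammers, P. (2022). Height function delocalisation on cubic planar graphs, *Probab. Theory Related Fields*, **182**, 531–550.

Laslier, B. and Lubetzky, E. (2024). Tilted Solid-On-Solid is liquid: scaling limit of SOS with a potential on a slope, arXiv:2409.08745.

Laslier, B. and Lubetzky, E. (2026). GFF for 3D Ising interfaces in three moves of Tetris, arXiv:2611.16943.

Lebowitz, J. L. and Gallavotti, G. (1971). Phase transitions in binary lattice gases, *J. Math. Phys.*, **12**, 1129–1133.

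Ott, S. and Schweiger, F. (2025). Quantitative delocalization for solid-on-solid models at high temperature and arbitrary tilt, arXiv:2505.16804.

Richthammer, T. (2007). Translation-invariance of two-dimensional Gibbsian point processes, *Comm. Math. Phys.*, **274**, 81–122.

Ruelle, D. (1971). Existence of a phase transition in a continuous classical system, *Phys. Rev. Lett.*, **27**, 1040–1041.

Timár, Á. (2013). Boundary-connectivity via graph theory, *Proc. Amer. Math. Soc.*, **141**, 475–480.

Weeks, J. D., Gilmer, G. H. and Leamy, H. J. (1973). Structural transition in the Ising-model interface, *Phys. Rev. Lett.*, **31**, 549–551.

Widom, B. and Rowlinson, J. S. (1970). New model for the study of liquid-vapor phase transitions, *J. Chem. Phys.*, **52**, 1670–1684.
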